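\documentclass[11pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
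\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}

\title{A sharp recovery threshold for sparsity-promoting\\ hierarchical priors in Bayesian imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditionally Gaussian priors with generalized gamma hyper-priors are widely used to promote sparsity of an image gradient. Lowering the hyper-prior exponent $r$ below one promotes it more strongly. We determine when such models recover the image.
We consider piecewise constant images on a grid of $n^d$ pixels, $d\ge2$, a forward operator that smooths by exactly $s>0$ derivatives, and Gaussian noise of known variance. Pixel values are unconstrained, and the hyper-prior scale is small enough that jumps are cheaper than ramps by a power of $n$.
Let $\lambda_n$ be the weight of the data relative to the prior cost of a unit jump across the domain. We find an explicit exponent $\zeta\ge0$ that governs both the global maximum a posteriori (MAP) estimate and the full posterior:
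(1) Recovery: If $\lambda_n\gg n^\zeta$, they approach the true image on all but a vanishing fraction of the pixels.
(2) Collapse: If $\lambda_n\ll n^\zeta$, with an extra logarithm when $2s=d$, they approach a constant in the same sense.
With $\sigma=\min(2s,d)$, the exponent $\zeta$ is positive exactly when $\max(r,0)<(\sigma-1)/(\sigma+1)$. There is then a polynomially wide range of weights in which the data are fitted by spikes on a blank background. The proof uses a new endpoint interpolation inequality for concave jump penalties.
\end{abstract}

\noindent\textbf{Key words.} Image reconstruction, Bayesian inverse problems, generalized gamma hyper-priors, nonconvex regularization, posterior concentration, interpolation inequalities

\smallskip
\noindent\textbf{AMS subject classifications.} 62F15, 62G20, 65J22, 68U10, 46E35

\section{Introduction}\label{sec:intro}

Many imaging tasks consist of estimating a vector $\xb\in\R^N$ of pixel values from data
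\begin{equation}\label{eq:data}
 \by=F\xb+\sqrt{\nu}\,\bxi,\qquad \bxi\sim\mathcal N(\mathbf 0,I_M),
\end{equation}
where $F\in\R^{M\times N}$ discretizes a smoothing operator and $\nu$ is the noise variance. If the image is piecewise constant, its discrete gradient $R\xb$ is sparse. A hierarchical prior expresses this by giving each entry of $R\bx$ its own variance, with a generalized gamma hyper-prior of exponent $r$ and scale $\vartheta$ \cite{CPSS,CPS}. The choice $r=1$ resembles total variation. Smaller values, in particular the inverse gamma case $r=-1$, give nonconvex models with sparser solutions.

Lindbloom, Glaubitz and Gelb \cite{LGG} extended the iterative alternating sequential (IAS) algorithm for these models to transforms with a nontrivial kernel, such as the Neumann gradient of an image. In their tomography experiment, $r=-1$ gives a sparser gradient than $r=1$ but loses some features. They tune $\vartheta$ by hand and leave its selection open. Behind these observations lies a question about the model itself: for which $r$ and $\vartheta$ do the MAP estimate and the posterior resemble the true image?

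We answer this question asymptotically, on grids of $N=n^d$ pixels with $d\ge2$. We treat $r<1$, known $\nu$, unconstrained pixel values, and $\vartheta$ so small that the prior prefers a jump to a ramp by a power of $n$.

\subsection*{A sharp recovery threshold}

Suppose that $\|F\bx\|_2$ is equivalent to the Sobolev norm of order $-s$. Let $\lambda_n$ be $1/\nu$ divided by the prior cost of a unit jump across the domain. Put
\begin{equation}\label{eq:zeta}
 r_+=\max(r,0),\qquad \sigma=\min(2s,d),\qquad
 \zeta=2s\,\max\Big(0,\;1-\frac{1+r_+}{\sigma(1-r_+)}\Big).
\end{equation}
Theorem~\ref{thm:main} shows that the global MAP estimate and the posterior recover a piecewise constant image, in measure, when $\lambda_n\gg n^\zeta$. When $\lambda_n\ll n^\zeta$, with an extra logarithm if $2s=d$, both are nearly constant outside a vanishing fraction of the pixels.

If $\zeta=0$, this is the expected balance between data and prior. If $\zeta>0$, there is a further regime $1\ll\lambda_n\ll n^\zeta$ in which the reconstruction fits the data and is nevertheless blank almost everywhere. The reason is that a concave penalty charges little for the height of a jump. A sparse array of tall spikes can then cost less than one extended contour, and a smoothing operator cannot tell the two apart.

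\subsection*{The critical hyper-prior exponent}

We have $\zeta>0$ exactly when
\begin{equation}\label{eq:rc}
 r_+<r_c:=\frac{\sigma-1}{\sigma+1}.
\end{equation}
The degree of ill-posedness therefore limits how strongly sparsity can usefully be promoted. If $s>1/2$, then within the range of $r$ and $\vartheta$ considered here, $r=r_c$ is the exponent that tolerates the most noise (Corollary~\ref{cor:noise}). For two-dimensional problems with $s\ge1$, it is $r_c=1/3$.

\subsection*{Outline}

Section~\ref{sec:prelim} describes the model and earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} applies them to tomography and deblurring, and Section~\ref{sec:summary} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and nomenclature}

We divide $\Omega=(0,1)^d$, $d\ge2$, into $N=n^d$ equal pixels. An \emph{image} $\bx\in\R^N$ is identified with the corresponding piecewise constant function. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{L^q}$ for Lebesgue norms, and $\|\bx\|_{-s}$ for the $H^{-s}(\R^d)$ norm of the extension of $\bx$ by zero. Convergence in measure is described by
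\[
 \dist(\bx,\bx')=\frac1N\sum_{i=1}^N\min(1,|x_i-x_i'|).
\]
Pixels with a common face are joined by an \emph{edge}. The resulting grid graph has $K\le dn^d$ edges, and $[R\bx]_e$ is the difference of $\bx$ across the edge $e$. Thus $R\in\R^{K\times N}$ is the anisotropic Neumann gradient used in \cite{LGG}, without its zero rows. Its kernel is spanned by $\one$.

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We take $n$ large and often omit it as a subscript.

\subsection{The hierarchical Bayesian model}

Let $r\ne0$, $\beta>0$, $\vartheta>0$ and $\eta=r\beta-3/2$. For known $\nu$, the posterior density of the model in \cite{LGG} is proportional to $\exp(-\cG)$, where
\begin{equation}\label{eq:G}
 \cG(\bx,\bt)=\frac{\|F\bx-\by\|_2^2}{2\nu}
 +\sum_e\Big(\frac{[R\bx]_e^2}{2\theta_e}+\Big(\frac{\theta_e}{\vartheta}\Big)^r-\eta\log\theta_e\Big),
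 \qquad \bx\in\R^N,\ \bt\in(0,\infty)^K.
\end{equation}
A \emph{MAP estimate} is the $\bx$-component of a global minimizer of $\cG$. Set
\begin{equation}\label{eq:scales}
 p=\frac{2r_+}{1+r_+},\qquad
 b_n=\begin{cases}\vartheta_n^{-p/2},&r>0,\\ \log(1/\vartheta_n),&r<0,\end{cases}
 \qquad a_n=n^{d-1}b_n,\qquad \lambda_n=\frac1{\nu_na_n}.
\end{equation}
For $r>0$, eliminating $\theta_e$ leaves a penalty that grows like $|[R\bx]_e|^p$. For $r<0$ it grows logarithmically \cite{CPSS}. Up to constants, a unit jump costs $b_n$ on one edge and $a_n$ across the domain.

\subsection{Existing results}

Lassas and Siltanen \cite{LS} showed that the one-dimensional total variation prior does not remain edge-preserving under mesh refinement. Cauchy difference priors, which correspond to $r=-1$ and $\beta=1/2$, were proposed as a remedy \cite{MRHL}. Helin and Lassas \cite{HL} related a one-dimensional hierarchical model to the Mumford--Shah functional. For $d\ge2$, several classes of difference priors have Gaussian scaling limits \cite{BS,AW,BCS}. Those limits describe typical fluctuations of the prior, whereas the posterior studied here is supported on events of exponentially small prior probability.

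In the variational literature it is known that a penalty on the size of the jump set need not give compactness when the forward operator is smoothing. Existence and regularization results therefore use pointwise bounds or other restrictions \cite{RR,FMS,JMP}. Further difficulties of nonconvex total variation in the continuum are studied in \cite{HVW}. So the possibility of a loss of compactness is not new. To our knowledge, its exact boundary in terms of $r$, $s$ and the mesh has not been determined before, for either the MAP estimate or the posterior.

\section{Recovery and collapse}\label{sec:main}

\subsection{Assumptions}

We fix $d,s,r,\beta$ with $s>0$. The quantities $M,F,\xb,\nu,\vartheta$ may depend on $n$.
\begin{enumerate}
 \item[(A1)] Either $r<0$, or $0<r<1$ and $\eta>0$. Moreover, $\vartheta_n\le n^{-\kappa}$ for some fixed $\kappa>1+r_+$.
 \item[(A2)] The true image satisfies $\|\xb\|_\infty\le C$, and $R\xb$ has at most $Cn^{d-1}$ nonzero entries.
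 \item[(A3)] $F\one\ne\mathbf 0$, and $\|F\bx\|_2\le C\|\bx\|_{-s}$ for all images $\bx$.
 \item[(A4)] $\|F\bx\|_2\ge c\|\bx\|_{-s}$ for all images $\bx$.
\end{enumerate}
The conditions on $r$ and $\eta$ cover the whole nonconvex range of the variance update in \cite{LGG}, and $F\one\ne\mathbf0$ is the common kernel condition used there. To interpret the bound on $\vartheta_n$, note that a unit ramp across $\Omega$ costs about $n^{d-2}/\vartheta_n$ when all variances are of order $\vartheta_n$. The bound says that this exceeds $a_n$ by a power of $n$.

We say that \emph{the reconstruction concentrates} on sets $B_n\subset\R^N$ if there is $c>0$ such that the following holds with probability tending to one over the noise $\bxi$: the set $B_n$ contains every MAP estimate and has posterior probability at least $1-e^{-ca_n}$.

\subsection{The threshold}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, let $\zeta$ be given by \eqref{eq:zeta}, and let $\delta>0$.
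\begin{enumerate}
 \item If \textup{(A4)} holds and $\lambda_nn^{-\zeta}\to\infty$, then the reconstruction concentrates on
 \[ \{\bx:\ \dist(\bx,\xb)\le\delta\}. \]
 \item Suppose that $\lambda_nn^{-\zeta}\to0$. If $2s=d$ and $\zeta>0$, suppose that $\lambda_nn^{-\zeta}\log n\to0$. Then the reconstruction concentrates on
 \[ \Big\{\bx:\ \min_{a\in\R}\dist(\bx,a\one)\le\delta,\quad \|F(\bx-\xb)\|_2^2\le\delta/\lambda_n\Big\}. \]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

We call these two outcomes \emph{recovery} and \emph{collapse}.

\begin{remark}[Spikes]
Suppose that collapse occurs with $\lambda_n\to\infty$, that (A4) holds, and that $\xb$ converges in $L^1$ to a nonconstant function. Then $\|\bx-\xb\|_{-s}\to0$, although $\bx$ is within $o(1)$ of a constant outside a set of $o(N)$ pixels. These few pixels carry all the contrast seen by smooth test functions. An output of the IAS algorithm that is close to $\xb$ in measure is then not a global minimizer, and the set of all such images has exponentially small posterior probability.
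\end{remark}

Theorem~\ref{thm:main} also shows what can be achieved by tuning $\vartheta$ at a given noise level.

\begin{corollary}\label{cor:noise}
Assume \textup{(A2)--(A4)}, let $r,\beta$ be as in \textup{(A1)}, and let $\nu_n=n^{-(d-1+\alpha)}$. Put $\alpha_*(r)=r_++\zeta$.
\begin{enumerate}
 \item If $\alpha>\alpha_*(r)$, some sequence $\vartheta_n$ satisfying \textup{(A1)} gives recovery.
 \item If $\alpha<\alpha_*(r)$, every sequence $\vartheta_n$ satisfying \textup{(A1)} gives collapse.
\end{enumerate}
If $s>1/2$, the unique minimizer of $\alpha_*$ is $r=r_c$, and $\alpha_*(r_c)=r_c$.
\end{corollary}
\begin{proof}
We have $\lambda_n=n^\alpha/b_n$. Under (A1), $b_n\ge n^{r_+}$. For any $\varepsilon>0$, taking $\vartheta_n=n^{-\kappa}$ with $\kappa$ close to $1+r_+$ gives $b_n\le n^{r_++\varepsilon}$. Both assertions now follow from Theorem~\ref{thm:main}. If $s>1/2$, then $r_c>0$. On $(0,r_c)$ the derivative of $\alpha_*$ is $1-4s/(\sigma(1-r)^2)<0$. For $r<0$ its value is $\alpha_*(0+)$, and for $r\ge r_c$ its value is $r$.
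\end{proof}

\subsection{An endpoint interpolation inequality}

To prove recovery, we must exclude spikes of both signs that cancel one another across many scales. For $0\le p<1$, define
\[
 \phi(a)=\min(|a|,|a|^p),\qquad \cJ(\bh)=n^{1-d}\sum_e\phi([R\bh]_e),\qquad s_p=\frac1{2(1-p)},
\]
where $\phi(a)=\min(|a|,1)$ if $p=0$. The functional $\cJ$ is subadditive.

\begin{theorem}\label{thm:interp}
There is $C=C(d,p)$ such that for all $n\ge2$, all images $\bv=\bz+\bh$ and all $\omega\in(0,1]$,
\[
 \|\bv\|_{L^1}\le C\Big(\omega\,\cJ(\bh)+\omega^{-s_p}\|\bv\|_{-s_p}+\omega^{-2s_p}\|\bv\|_{-s_p}^2+\|\bz\|_\infty\log n\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:interp}. \end{proof}

In particular, on images with bounded $\cJ$, convergence to zero in $H^{-s_p}$ implies convergence in $L^1$, uniformly in the mesh. For $p<1-1/d$, the spike images of Lemma~\ref{lem:moments} show that $s_p$ cannot be increased.

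\begin{remark}[Origin of the methods]
Combining truncation with smoothing is Ledoux's method for improved Sobolev inequalities \cite{Led}; see also \cite{CO}. The additional step in Theorem~\ref{thm:interp} is a telescoping inequality that loses no factor between scales, which allows a concave penalty and the endpoint $L^1$. Correlation inequalities for the variances of Gaussian mixtures were used by Buchholz \cite{Buc} and Sellke \cite{Sel}, and Sellke also improved tail bounds through disjoint subgraphs. The treatment of the posterior follows the prior-mass and sieve method \cite{GV,VZ}.
\end{remark}

\section{Examples}\label{sec:examples}

Suppose that an operator $\mathcal F$ with values in a Hilbert space satisfies $c\|u\|_{-s}\le\|\mathcal Fu\|\le C\|u\|_{-s}$ on $L^2(\Omega)$, and is observed in white noise. Restrict it to images and choose an orthonormal basis of the range. This gives \eqref{eq:data} with (A3) and (A4). Table~\ref{tab} lists some cases. The values of $s$ for tomography are from \cite[Theorem II.5.1]{Nat}.

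\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Forward operator & $s$ & $r_c$ & $\zeta$ for $r<0$\\
\midrule
X-ray transform with complete data, $d\ge2$ & $1/2$ & $0$ & $0$\\
Radon transform with complete data, $d=3$ & $1$ & $1/3$ & $1$\\
Blur with symbol $(1+|k|^2)^{-s/2}$, $d=2$ & $s\ge1$ & $1/3$ & $s$\\
Blur with symbol $(1+|k|^2)^{-s/2}$, $d=3$ & $s\ge3/2$ & $1/2$ & $4s/3$\\
\bottomrule
\end{tabular}
\caption{Critical exponents for some forward operators.}\label{tab}
\end{table}

\subsection{Computed tomography}

With complete X-ray data, every hyper-prior in (A1) gives recovery as soon as $\lambda_n\to\infty$. The inverse gamma hyper-prior lies exactly on the boundary, since $s=s_0=1/2$. This case needs the endpoint in Theorem~\ref{thm:interp}. The statement does not apply to sparse-angle data, for which (A4) fails.

\subsection{Deblurring}

Let $d=2$ and $s=2$. By Corollary~\ref{cor:noise}, up to factors $n^{o(1)}$ and within (A1), the inverse gamma and Cauchy models need $\nu_n\le n^{-3}$ for recovery. The choice $r=1/3$ needs only $\nu_n\le n^{-4/3}$.

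For a fixed Gaussian blur, (A3) holds for every $s$. If $r_+<(d-1)/(d+1)$, then $\zeta\to\infty$ as $s\to\infty$. Under (A1) and (A2), collapse then occurs whenever $\lambda_n$ grows at most polynomially.

\section{Summary}\label{sec:summary}

Under (A1)--(A4), the nonconvex generalized gamma models pass from collapse to recovery at the data weight $n^\zeta$. The threshold is the same for the global MAP estimate and the posterior. It is independent of the mesh exactly when $r_+\ge r_c$.

The results do not describe weights comparable to $n^\zeta$, and they leave a logarithmic gap when $2s=d$ and $\zeta>0$. They do not cover larger $\vartheta$, a learned noise variance, or constraints on the pixel values. Nor do they say which local minimizer the IAS algorithm finds.

\appendix

\section{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

Fix a smooth probability density $\chi$ with compact support in $(0,1)^d$. Put $\chi_\ell=\ell^{-d}\chi(\cdot/\ell)$, and let $\chi_Q$ be its translate to a cube $Q$ of side $\ell\le1$. For disjoint cubes and any $s>0$,
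\[
 \Big\|\ell^d\sum_Qc_Q\chi_Q\Big\|_{H^s}^2\le C\ell^{d-2s}\sum_Qc_Q^2 .
\]
This follows from the disjoint supports for integer $s$, and by interpolation otherwise. Taking $c_Q=\langle\bv,\chi_Q\rangle$ and using duality gives the first inequality in
\begin{equation}\label{eq:inverse}
 \ell^d\sum_Q\langle\bv,\chi_Q\rangle^2\le C\ell^{-2s}\|\bv\|_{-s}^2,
 \qquad \|\bv\|_{L^2}\le Cn^s\|\bv\|_{-s}.
\end{equation}
The second is the case in which the cubes are the pixels.

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Write $s=s_p$ and $D=\|\bv\|_{-s}^2$. If $\omega\le1/n$, the claim follows from \eqref{eq:inverse}. Otherwise we may assume that $\omega=2^J/n$ for an integer $J\ge0$.

Extend all images by even reflections to the torus $(\R/2\mathbb Z)^d$, where we take all Lebesgue norms in this proof. The extension of $\bv$ is a sum of $2^d$ reflected copies of $\bv$, so its squared $H^{-s}$ norm on the torus is at most $CD$. For $0\le j\le J$, put
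\[
 \ell_j=2^j/n,\qquad H_j=(\omega/\ell_j)^{2s}.
\]
Then $H_J=1$, $H_j/H_{j+1}=2^{2s}\ge2$ and $\ell_j=\omega H_j^{p-1}$. Let $P_0$ be the identity, and let $P_j$ be the heat semigroup at time $\ell_j^2$ for $j\ge1$. Since $\sum_j\ell_j^{2s}e^{-2\ell_j^2|k|^2}\le C(1+|k|)^{-2s}$, Parseval's identity and \eqref{eq:inverse} give
\begin{equation}\label{eq:LP}
 \sum_{j=0}^J\ell_j^{2s}\|P_j\bv\|_{L^2}^2\le CD.
\end{equation}

\emph{Step 1: Telescoping.} Let $T_j$ be truncation to $[-H_j,H_j]$ and $S_j(a)=a-T_j(a)$. Note that $|S_j(a)|\le a^2/H_j$. Define
\[
 A_j=\|P_jS_j(\bv)\|_{L^1},\qquad U_j=S_{j+1}(T_j(\bv))=S_{j+1}(\bv)-S_j(\bv).
\]
Let $\varepsilon_j$ be the average of $\|T_j(\bv)(\cdot+a)-T_j(\bv)\|_{L^1}$ over shifts $a$ drawn from the kernel of $P_j$. Then $P_j$ changes any $1$-Lipschitz function of $T_j(\bv)$ by at most $\varepsilon_j$ in $L^1$.

Fix $j<J$ and put $f=P_jS_j(\bv)$ and $g=P_j\bv$, so that $P_jT_j(\bv)=g-f$. Because $S_{j+1}$ is nondecreasing and $1$-Lipschitz,
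\[
 S_{j+1}(g-f)=S_{j+1}(g)-\tau f
\]
for a function $\tau$ with values in $[0,1]$. The left side is within $\varepsilon_j$ of $U_j$ in $L^1$. With $\delta_j=\|P_j\bv\|_{L^2}^2/H_{j+1}$, it follows that
\[
 \|U_j+\tau f\|_{L^1}\le\varepsilon_j+\delta_j,\qquad
 \|P_jU_j+\tau f\|_{L^1}\le2\varepsilon_j+\delta_j .
\]
The operator $P_{j+1}$ is $P_j$ followed by an $L^1$ contraction. Hence
\[
 A_{j+1}\le\|f+P_jU_j\|_{L^1}
 \le A_j-\|\tau f\|_{L^1}+2\varepsilon_j+\delta_j
 \le A_j-\|U_j\|_{L^1}+3\varepsilon_j+2\delta_j .
\]
Also $\|T_J(\bv)\|_{L^1}\le\varepsilon_J+\|P_J\bv\|_{L^1}+A_J$ and $A_0\le\|\bv\|_{L^2}^2/H_0$. We add these bounds, using $\bv=S_0(\bv)+\sum_{j<J}U_j+T_J(\bv)$, and then apply \eqref{eq:LP}:
\begin{equation}\label{eq:tele}
 \|\bv\|_{L^1}\le2A_0+2\sum_{j<J}\delta_j+\|P_J\bv\|_{L^1}+3\sum_{j\le J}\varepsilon_j
 \le C\omega^{-2s}D+C\omega^{-s}\sqrt D+3\sum_{j\le J}\varepsilon_j .
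\end{equation}

\emph{Step 2: The sum of the $\varepsilon_j$.} Let $\Lambda\ge1$. Let $\Phi_j$ be the odd $1$-Lipschitz function that equals $T_j$ on $[0,\Lambda H_j]$, decreases linearly to zero at $(\Lambda+1)H_j$, and vanishes beyond. A shift by $a$ changes a function in $L^1$ by at most $|a|$ times its total variation. Therefore
\[
 \varepsilon_j\le C\ell_jn^{1-d}\sum_e|[R\Phi_j(\bh)]_e|+2\|T_j(\bh)-\Phi_j(\bh)\|_{L^1}+C\|\bz\|_\infty .
\]
For real $a,a'$ we have
\[
 \sum_j|T_j(a)-\Phi_j(a)|\le\frac{2|a|}\Lambda,\qquad
 \sum_jH_j^{p-1}|\Phi_j(a)-\Phi_j(a')|\le C_\Lambda\,\phi(a-a').
\]
The first sum is at most the sum of those $H_j$ below $|a|/\Lambda$. For the second, if $p>0$ or $|a-a'|\le1$, bound each difference by $\min(|a-a'|,2H_j)$ and sum the geometric series. If $p=0$ and $|a-a'|>1$, use $\sum_j|\Phi_j(a)|/H_j\le2(\Lambda+1)$. This holds because $|\Phi_j(a)|\le|a|$, and $\Phi_j(a)=0$ unless $H_j\ge|a|/(\Lambda+1)$. We obtain
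\[
 \sum_j\varepsilon_j\le C_\Lambda\,\omega\cJ(\bh)+\frac4\Lambda\|\bv\|_{L^1}+C\|\bz\|_\infty\log n .
\]
Take $\Lambda=24$ and absorb the middle term into the left side of \eqref{eq:tele}.
\end{proof}

\section{Estimates on blocks of pixels}\label{app:blocks}

We use the edge-isoperimetric inequality \cite{BL}: a set of $k$ pixels filling at most half of a cubic grid has at least $ck^{(d-1)/d}$ boundary edges in that grid. We also use the resulting $L^1$ Poincar\'e inequality about a median.

\begin{lemma}\label{lem:blocks}
Let $\bv_n=\bz_n+\bh_n$ be images and let $m=m_n=o(n)$ be positive integers. Suppose that
\[
 \|\bz_n\|_\infty\to0,\qquad (n/m)^s\|\bv_n\|_{-s}\to0,\qquad
 n^{-1}(m-1)^{\max(1,d(1-p))}\cJ(\bh_n)\to0 .
\]
Then $\dist(\bv_n,\mathbf0)\to0$.
\end{lemma}
\begin{proof}
Cover all but a fraction $O(m/n)$ of $\Omega$ by disjoint cubes $Q$ of $m^d$ pixels. Let $h_Q$ be a median of $\bh$ on $Q$, and let $o_Q$ be the average of $|\bh-h_Q|$ on $Q$. The average of $|\bv|$ on $Q$ is at most $|\langle\bv,\chi_Q\rangle|+Co_Q+2\|\bz\|_\infty$. By \eqref{eq:inverse}, the mean of the first term over the cubes tends to zero. It suffices to show that $o_Q\to0$ outside a vanishing fraction of the cubes.

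Let $j_Q=\sum_{e\subset Q}\phi([R\bh]_e)$. Its mean over the cubes is at most $C\cJ(\bh)m^d/n$, and is zero if $m=1$. By Markov's inequality, $j_Q=o(m^{\min(d-1,dp)})$ uniformly outside a vanishing fraction of the cubes. If $p=0$, then $j_Q<1$ implies $o_Q\le j_Q$, and we are done.

Let $p>0$ and $k=\max(d/(d-1),1/p)$, so that $j_Q=o(m^{d/k})$. Let $g$ be the positive or negative part of $\bh-h_Q$ on $Q$. For $H=1,2,4,\dots$, let $N_H$ be the number of pixels where $g>2H$. Integrating the isoperimetric inequality over the levels between $H$ and $2H$ gives
\[
 HN_H^{(d-1)/d}\le C\sum_{e\subset Q}\min(|[R\bh]_e|,H).
\]
Since $N_H$ is an integer and $1/k\le\min(p,(d-1)/d)$,
\[
 \sum_H(HN_H)^{1/k}\le C\sum_{e\subset Q}\sum_HH^{p-1}\min(|[R\bh]_e|,H)\le Cj_Q .
\]
The sum of $(g-2)_+$ over the pixels of $Q$ is thus at most $2\sum_HHN_H\le Cj_Q^k$. By the Poincar\'e inequality, the sum of $\min(g,2)$ is at most $Cmj_Q$. Hence $o_Q\le C(m^{-d}j_Q^k+m^{1-d}j_Q)\to0$.
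\end{proof}

\begin{lemma}\label{lem:moments}
Let $s>0$.
\begin{enumerate}
 \item Suppose that $\|\xb\|_\infty\le C$, and let $m\le n$ be a sufficiently large integer. There is an image $\bu$ with at most $C(n/m)^d$ nonzero pixels such that $\|\bu\|_\infty\le Cm^d$ and
 \[ \|\bu-\xb\|_{-s}^2\le Cn^{-2s}m^{\max(2s,d)} . \]
 If $2s=d$, the right side is multiplied by $\log m$.
 \item For $1\le j<N$, the mean-zero images have a subspace of codimension less than $j$ on which
 \[ \|\bv\|_{-s}^2\le Cn^{2-d}j^{-(2+2s)/d}\|R\bv\|_2^2 . \]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an integer $L>s$. Partition the grid into boxes whose sides have between $m$ and $2m$ pixels, and put $\ell_0=m/n$. Call an image $g$ \emph{balanced} if on each box it is orthogonal to the polynomials of degree less than $L$ in each variable. Taylor expansion of $\chi_\ell$ on each box shows that a balanced image satisfies
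\begin{equation}\label{eq:taylor}
 |\chi_\ell*g(a)|\le C(\ell_0/\ell)^L\,\ell^{-d}\int_{|a'-a|\le C\ell}|g(a')|\,da',\qquad \ell\ge\ell_0 .
\end{equation}
Also, since $|\widehat\chi|$ is bounded below near the origin, every image satisfies
\begin{equation}\label{eq:scaleint}
 \|g\|_{-s}^2\le C\int_0^1\ell^{2s-1}\|\chi_\ell*g\|_{L^2(\R^d)}^2\,d\ell .
\end{equation}

For the first assertion, choose $L$ pixel intervals along each side of a box $Q$, separated by at least $m/(2L)$ pixels. The averages over these intervals determine a univariate polynomial of degree less than $L$ and bound it uniformly on that side. This follows from the mean value theorem and Lagrange interpolation. Taking products gives $L^d$ pixels in $Q$, and uniformly bounded polynomials $\pi_i$ dual to the averages over those pixels. Put $u_i=n^d\int_Q\xb\,\pi_i$ on these pixels and $u_i=0$ elsewhere.

Then $|u_i|\le Cm^d$, and $g=\bu-\xb$ is balanced with $\int_Q|g|\le C|Q|$. For $\ell\ge\ell_0$, \eqref{eq:taylor} gives $\|\chi_\ell*g\|_{L^2}^2\le C(\ell_0/\ell)^{2L}$. For $\ell<\ell_0$,
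\[
 \|\chi_\ell*g\|_{L^2}^2\le\|g\|_{L^1}\|\chi_\ell*g\|_{L^\infty}\le C\min\big(m^d,(\ell_0/\ell)^d\big).
\]
Inserting both bounds in \eqref{eq:scaleint} proves the assertion.

For the second assertion, let $\bv$ be balanced. By \eqref{eq:taylor}, \eqref{eq:scaleint} and Young's inequality, $\|\bv\|_{-s}^2\le C\ell_0^{2s}\|\bv\|_{L^2}^2$. The $L^2$ Poincar\'e inequality on each box gives $\|\bv\|_{L^2}^2\le C\ell_0^2n^{2-d}\|R\bv\|_2^2$. Being balanced imposes at most $(Ln/m)^d$ linear conditions. For $j>L^d$, take the least $m$ with $(Ln/m)^d<j$. For $j\le L^d$, use the Poincar\'e inequality on the whole grid.
\end{proof}

\section{Estimates for the prior}\label{app:prior}

From now on we assume (A1), write $b=b_n$, and measure $\theta_e$ in units of $\vartheta$. Put
\[
 \cE_{\bt}(\bv)=\sum_e\frac{[R\bv]_e^2}{\vartheta\theta_e},\qquad f(\theta)=\theta^\eta e^{-\theta^r}.
\]
The prior density is proportional to $e^{-\cE_{\bt}(\bx)/2}\prod_ef(\theta_e)$. It is flat along $\one$. Let $\bx^\circ$ be the mean-zero part of $\bx$, and let $\Pb$ be the prior law of $(\bx^\circ,\bt)$. Given $\bt$, the vector $\bx^\circ$ is standard Gaussian for the norm $\cE_{\bt}^{1/2}$.

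Let $\rho$ be the probability distribution with density proportional to $\theta^{1/2}f(\theta)$. For a connected graph $\Gamma$, define
\[
 \cT_\Gamma(\bt)=\sum_{T}\prod_{e\notin T}\theta_e,\qquad
 \Pb_\Gamma(d\bt)\propto\cT_\Gamma(\bt)^{-1/2}\prod_e\rho(d\theta_e),
\]
where $T$ ranges over the spanning trees of $\Gamma$. This can be normalized because $\int\theta^{-1/2}\,d\rho<\infty$. By the matrix-tree theorem, the prior law of $\bt$ is $\Pb_\Gamma$ with $\Gamma$ the grid graph.

\begin{lemma}\label{lem:dom}
Let $\Gamma_1,\dots,\Gamma_k$ be connected subgraphs whose edge sets partition that of $\Gamma$. Then $\Pb_\Gamma$ is stochastically dominated by $\Pb_{\Gamma_1}\otimes\dots\otimes\Pb_{\Gamma_k}$. In particular, it is dominated by independent copies of $\rho$.
\end{lemma}
\begin{proof}
Preston's theorem \cite{Pre} states that if two densities $g_1,g_2$ with respect to a product measure satisfy
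\begin{equation}\label{eq:holley}
 g_1(\bt\vee\bt')\,g_2(\bt\wedge\bt')\ge g_1(\bt)\,g_2(\bt'),
\end{equation}
then the first law dominates the second. Take $g_1\propto\prod_i\cT_{\Gamma_i}^{-1/2}$ and $g_2\propto\cT_\Gamma^{-1/2}$.

View $\theta_e$ as a resistance. Kirchhoff's formula gives $\partial_e\log\cT_\Gamma=1/(\theta_e+\mathcal R_e)$, where $\mathcal R_e\in(0,\infty]$ is the effective resistance between the ends of $e$ in $\Gamma\setminus e$. By Rayleigh's principle, $\mathcal R_e$ does not decrease when resistances are raised or edges are deleted \cite{LP}. Thus $\partial_e\log g_1(\bt)\ge\partial_e\log g_2(\bt')$ whenever $\bt\ge\bt'$ and $\theta_e=\theta_e'$.

For general $\bt,\bt'$, start $g_1$ at $\bt$ and $g_2$ at $\bt\wedge\bt'$. Raise each coordinate with $\theta_e<\theta'_e$ to $\theta'_e$, one at a time, in both arguments. Integrating the derivative inequality gives \eqref{eq:holley}.
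\end{proof}

For $r<0$ the mean of $\rho$ may be infinite, so we replace $\theta_e$ by the resistance of a short detour. If $d=2$, call the eight edges that touch a corner of the grid \emph{exceptional}, and put $w_e=\theta_e$ for them.

The ends of any other edge $e$ are joined by three paths of length at most nine with no common inner vertex, one of which is $e$. If $e$ lies in two unit squares, go around each of them. Otherwise $d=2$ and $e$ runs along the boundary, and we go around the adjacent unit square and around the $3\times2$ rectangle surrounding it. Let $\Gamma_e$ be the union of the three paths, let $t_1,t_2,t_3$ be the sums of $\bt$ along them, and put $w_e=\min_it_i\le\theta_e$. The Cauchy--Schwarz inequality along the minimizing paths gives
\begin{equation}\label{eq:detour}
 \sum_e[R\bv]_e^2/w_e\le C\vartheta\,\cE_{\bt}(\bv).
\end{equation}
Moreover, $\cT_{\Gamma_e}=t_1t_2+t_1t_3+t_2t_3\ge3w_e^2$, so $w_e$ has mean at most $C$ under $\Pb_{\Gamma_e}$. Split the nonexceptional edges into a bounded number of \emph{classes} in which the graphs $\Gamma_e$ are edge-disjoint. By Lemma~\ref{lem:dom}, the $w_e$ in each class are dominated by independent variables of mean at most $C$.

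Next we fix a threshold $t=\vartheta^{-\varepsilon_0}$. For $r>0$ take $\varepsilon_0=(1-p)/2$, and for $r<0$ take any $\varepsilon_0\in(1/\kappa,1)$. By (A1), there is $c_0>0$ with
\begin{equation}\label{eq:small}
 n\vartheta b+t\vartheta b^2\le n^{-3c_0},\qquad b\ge\log n .
\end{equation}
Let $W$ consist of the exceptional edges and those with $w_e>t$. Put $\psi_e=\theta_e^r$ if $r>0$, and $\psi_e=b$ if $r<0$. For a sufficiently large fixed $C_0$, call $\bt$ \emph{$Y$-regular} if
\[
 |W|\log n\le Y,\qquad \sum_{e\in W}\psi_e\le Y,\qquad \sum_{e\notin W}w_e\le C_0n^d+tY .
\]
Finally, define the set of images
\[
 \cS(\mu)=\{\bz+\bh:\ \|\bz\|_\infty\le n^{-c_0},\ \cJ(\bh)\le\mu\},
\]
which is invariant under adding constants.

\begin{lemma}\label{lem:sieve}
Let $\mu=\mu_n$ be bounded away from zero and put $Y=\mu a_n$. The following hold for large $n$, with $C$ independent of the sequence $\mu_n$.
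\begin{enumerate}
 \item If $\bt$ is $Y$-regular and $\cE_{\bt}(\bh)\le Y$, then $\cJ(\bh)\le C\mu$.
 \item With $\Pb$-probability at least $1-Ce^{-Y}$, the vector $\bt$ is $CY$-regular and $\bx^\circ\in\cS(C\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:detour} and \eqref{eq:small},
\[
 \Big(\sum_{e\notin W}|[R\bh]_e|\Big)^2\le C(n^d+tY)\vartheta Y
 =Cn^{2d-2}(\mu\,n\vartheta b+\mu^2\,t\vartheta b^2)\le\mu^2n^{2d-2}.
\]
For $e\in W$ we have $b\,\phi([R\bh]_e)\le[R\bh]_e^2/(\vartheta\theta_e)+\psi_e$. This is immediate for $r<0$, and follows from the weighted arithmetic--geometric mean inequality for $r>0$. Summing proves the first assertion.

For the second, consider one class. Domination gives $\E\exp(\sum_e\min(w_e,t)/t)\le e^{Cn^d/t}$, with the sum over the class. So $\sum_e\min(w_e,t)\le Cn^d+tY$ outside an event of probability $e^{-Y}$. This yields the third condition of regularity.

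Let $r<0$. Each dominating variable exceeds $t$ with probability at most $C/t$. The number $k$ of edges of $W$ in the class therefore satisfies
\[
 \E\,(t/n)^k\le(1+C/n)^K\le e^{Cn^{d-1}} .
\]
Since $\log(t/n)\ge(\varepsilon_0-1/\kappa)b$ and $n^{d-1}\le Y$, we get $kb\le CY$ outside an event of probability $e^{-Y}$. This yields the first two conditions.

Let $r>0$. Under $\rho$, the variable $\theta^r$ has a gamma distribution with unit scale, and $t$ is at least a positive power of $n$. Every nonexceptional edge of $W$ has $\theta_e>t$. Domination by independent copies of $\rho$ gives
\[
 \E\exp\Big(\frac12\sum_{e\in W}\theta_e^r\Big)\le C(1+Ce^{-t^r/4})^K\le C .
\]
As $t^r\ge\log n$, the first two conditions follow again.

Now condition on a $CY$-regular $\bt$. Project $\bx^\circ$, orthogonally for $\cE_{\bt}$, onto the mean-zero images whose differences vanish on $W$. On that subspace $\|R\bv\|_2^2\le Ct\vartheta\cE_{\bt}(\bv)$ by \eqref{eq:detour}. The cosine eigenbasis shows that the diagonal entries of $(R^TR)^\dagger$ are at most $Cn^{2-d}\sum_{0<|k|\le Cn}|k|^{-2}\le C\log n$. Each pixel of the projection thus has variance at most $Ct\vartheta\log n$. With probability at least $3/4$, its maximum norm is at most $C\sqrt{t\vartheta}\log n\le n^{-c_0}$.

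The remainder has mean energy at most $|W|$. Hence the $\cE_{\bt}^{1/2}$-distance from $\bx^\circ$ to the set $\{\|\bz\|_\infty\le n^{-c_0}\}$ has median at most $2\sqrt{|W|}$. By Gaussian concentration, it exceeds $2\sqrt{|W|}+\sqrt{2Y}$ with probability at most $e^{-Y}$. Outside this event, $\bx^\circ=\bz+\bh$ with $\|\bz\|_\infty\le n^{-c_0}$ and $\cE_{\bt}(\bh)\le CY$. The first assertion completes the proof.
\end{proof}

For an image $\bu$, define
\[
 \cost(\bu)=b\sum_{e:\,[R\bu]_e\ne0}(1+|[R\bu]_e|)^p .
\]
Let $\Psi=\log(\max f)-\log f\ge0$, and let $\pi(\bx)$ be the marginal prior density of $\bx$.

\begin{lemma}\label{lem:shift}
If $\|\bu\|_\infty\le n^{2d}$, then
\[
 \min_{\bt}\Big(\frac12\cE_{\bt}(\bu)+\sum_e\Psi(\theta_e)\Big)\le C\cost(\bu),\qquad
 \pi(\bu+\bz)\ge e^{-C\cost(\bu)}\pi(\bz)\quad\text{for all }\bz .
\]
\end{lemma}
\begin{proof}
Consider an edge with $a=[R\bu]_e\ne0$, and put $\tau=((1+|a|)^2/\vartheta)^{1/(1+r_+)}\ge1$. Let $V=\tau^r$ if $r>0$, and $V=1+\log\tau$ if $r<0$. Then
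\[
 a^2/(\vartheta\tau)+\Psi(\tau)\le CV\le Cb(1+|a|)^p .
\]
Taking $\theta_e=\tau$ on these edges, and the minimizer of $\Psi$ elsewhere, proves the first inequality.

Next, $f(\theta+\tau)\ge e^{-CV}f(\theta)$ for all $\theta>0$. For $r>0$, this follows from $\eta>0$ and $(\theta+\tau)^r\le\theta^r+\tau^r$. For $r<0$, it follows from $f(\theta+\tau)\ge e^{-1}\tau^\eta(1+\theta)^\eta$ and $f(\theta)\le C(1+\theta)^\eta$. Since $(a+a')^2/(\theta+\tau)\le a^2/\tau+a'^2/\theta$, the substitution $\theta\mapsto\theta+\tau$ gives
\[
 \int_0^\infty e^{-(a+a')^2/(2\vartheta\theta)}f(\theta)\,d\theta
 \ge e^{-CV}\int_0^\infty e^{-a'^2/(2\vartheta\theta)}f(\theta)\,d\theta .
\]
Take $a'=[R\bz]_e$ and multiply over the edges.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the effect of the noise. We then show that the reconstruction is about as regular as any image that fits the data.

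Put $G=\nu^{-1/2}F$. Let $\gamma_1\ge\dots\ge\gamma_{N-1}$ be the eigenvalues of the form $\|G\bv\|_2^2$ relative to $\|R\bv\|_2^2$ on mean-zero images. By (A3) and Lemma~\ref{lem:moments}, $\gamma_j\le C\lambda_nnb\,j^{-(2+2s)/d}$. Define
\[
 \Delta_n=\sum_j\log(1+t\vartheta\gamma_j),\qquad
 q=\min\Big(1,\frac d{2+2s}\Big),\qquad
 \bar\mu_n=n\big(\lambda_nn^{-1-2s}\big)^q .
\]
Using $\log(1+a)\le Ca^q$ and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:Delta}
 \Delta_n\le C(\lambda_nn^{1-3c_0})^q\,n^{d-q(2+2s)}\log n\le n^{d-1-c_0q}\,\bar\mu_n .
\end{equation}
For a set $X$ of edges, put
\[
 \|\bv\|_X^2=\|G\bv\|_2^2+\frac1{t\vartheta}\sum_{e\notin X}[R\bv]_e^2 .
\]

\begin{lemma}\label{lem:noise}
With probability at least $1-1/n$, all edge sets $X$ and all images $\bv$ satisfy
\[
 \langle G\bv,\bxi\rangle^2\le\|\bv\|_X^2\Big(\frac94|X|\log n+C(\Delta_n+n^{d-1})\Big).
\]
\end{lemma}
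\begin{proof}
For fixed $X$, the supremum of $\langle G\bv,\bxi\rangle^2/\|\bv\|_X^2$ is $\bxi^TB\bxi$ for a matrix $0\preceq B\preceq I$. Its nonzero eigenvalues are those of $\|G\bv\|_2^2$ relative to $\|\bv\|_X^2$. Restrict to mean-zero images whose differences vanish on $X$. This imposes at most $|X|+1$ conditions, so the min-max principle gives
\[
 \tr B\le|X|+1+\sum_j\frac{t\vartheta\gamma_j}{1+t\vartheta\gamma_j}\le|X|+1+\Delta_n .
\]
By Gaussian concentration, $(\bxi^TB\bxi)^{1/2}\le(\tr B)^{1/2}+a$ outside an event of probability $e^{-a^2/2}$. Take $a^2=2((|X|+1)\log n+K/n)$. The sum of these probabilities over all $X$ is $(1+1/n)^Ke^{-K/n}/n\le1/n$. Finally, $\bxi^TB\bxi\le\frac{21}{20}a^2+21\tr B$, which gives the claim for large $n$.
\end{proof}

\begin{proposition}\label{prop:compare}
Assume \textup{(A1)} and \textup{(A3)}. Let $\mu_n$ be bounded away from zero, and let $\bu=\bu_n$ be deterministic images with $\|\bu\|_\infty\le n^{2d}$ and
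\[
 \|G(\bu-\xb)\|_2^2+\cost(\bu)+\Delta_n\le\mu_na_n .
\]
Then the reconstruction concentrates on
\[
 \{\bx\in\cS(C\mu_n):\ \|F(\bx-\xb)\|_2^2\le C\mu_n/\lambda_n\},
\]
where $C$ does not depend on the sequences $\bu_n$ and $\mu_n$.
\end{proposition}
\begin{proof}
Put $Y=\mu_na_n$ and $\bv=\bx-\bu$, and let $S$ be the support of $R\bu$. For large $n$, both $|S|\log n$ and $n^{d-1}$ are at most $Y$. Since $\nu Y=\mu_n/\lambda_n$, the bound on the misfit will follow from $\|G\bv\|_2^2\le CY$. The likelihood is proportional to
\[
 \cL(\bx)=\exp\big(-\tfrac12\|G(\bx-\xb)\|_2^2+\langle G(\bx-\xb),\bxi\rangle\big),
\]
and
\begin{equation}\label{eq:ratio}
 \log\frac{\cL(\bx)}{\cL(\bu)}=-\tfrac12\|G\bv\|_2^2-\langle G\bv,G(\bu-\xb)\rangle+\langle G\bv,\bxi\rangle .
\end{equation}
We work on the event of Lemma~\ref{lem:noise}.

\emph{Step 1: MAP estimates.} Let $(\bx,\bt)$ minimize $\cG$. Comparison with $\bu$, using Lemma~\ref{lem:shift} and \eqref{eq:ratio}, gives
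\[
 \tfrac12\|G\bv\|_2^2+\tfrac12\cE_{\bt}(\bx)+\sum_e\Psi(\theta_e)\le\langle G\bv,\bxi\rangle+\tfrac1{40}\|G\bv\|_2^2+CY .
\]
Let $X=S\cup\{e:\theta_e>t\}$. Then $\|\bv\|_X^2\le\|G\bv\|_2^2+\cE_{\bt}(\bx)$. Also $\Psi(\theta)\ge\frac32\log n$ for $\theta>t$. For $r<0$ this uses $\eta<-3/2$ and $t\ge n$. Lemma~\ref{lem:noise} and the inequality $aa'\le\frac9{20}a^2+\frac59a'^2$ now yield
\[
 \langle G\bv,\bxi\rangle\le\tfrac9{20}\big(\|G\bv\|_2^2+\cE_{\bt}(\bx)\big)+\tfrac56\sum_e\Psi(\theta_e)+CY .
\]
Hence $\|G\bv\|_2^2+\cE_{\bt}(\bx)+\sum_e\Psi(\theta_e)\le CY$.

On edges with $\theta_e>t$ we have $\psi_e+\log n\le C\Psi(\theta_e)$. On all edges, $\min(\theta_e,t)\le C+t\Psi(\theta_e)$ and $\psi_e\le C(b+\Psi(\theta_e))$. Since $w_e\le\theta_e$ and at most eight edges are exceptional, $\bt$ is $CY$-regular. Lemma~\ref{lem:sieve} gives $\cJ(\bx)\le C\mu_n$.

\emph{Step 2: The normalizing constant.} Write $\bx=\bx^\circ+a\one$. Let $\Pi$ be the product of $\Pb$ and Lebesgue measure in $a$, the latter scaled so that $e^{-a^2\|G\one\|_2^2/2}$ has integral one. The posterior is $\cL\,d\Pi/Z$ with $Z=\int\cL\,d\Pi$. Substitute $\bx=\bu+\bz$, apply Lemma~\ref{lem:shift}, and average over $\pm\bz$ to remove the terms of \eqref{eq:ratio} that are linear in $\bz$. This gives
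\[
 Z\ge e^{-CY}\cL(\bu)\int e^{-\|G\bz\|_2^2/2}\,d\Pi
 \ge e^{-CY}\cL(\bu)\,\E\det(I+G\Sigma_{\bt}G^T)^{-1/2},
\]
where $\Sigma_{\bt}$ is the prior covariance of $\bx^\circ$ given $\bt$.

For a mean-zero vector $\mathbf g$, put $\mathbf j=R(R^TR)^\dagger\mathbf g$, so that $\mathbf g=R^T\mathbf j$. Then \eqref{eq:detour} gives $\mathbf g^T\Sigma_{\bt}\mathbf g\le C\vartheta\sum_ew_ej_e^2$. By Lemma~\ref{lem:dom}, the event that $\theta_e\le C$ on the exceptional edges has probability at least $1/2$. Conditionally on it, every $w_e$ has bounded mean, so the mean of $\Sigma_{\bt}$ is at most $C\vartheta(R^TR)^\dagger$. The function $\det(I+\cdot)^{-1/2}$ is convex and decreasing on positive semidefinite matrices. Jensen's inequality therefore bounds the expected value above from below by $\frac12e^{-\Delta_n/2}$. Thus
\begin{equation}\label{eq:Z}
 Z\ge e^{-CY}\cL(\bu).
\end{equation}
With probability tending to one, $\log\cL(\bu)\ge-\|G(\bu-\xb)\|_2^2-\log n$. In that case $Z\ge e^{-C_1Y}$ for a constant $C_1$.

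\emph{Step 3: Regularity under the posterior.} Let $A$ be a fixed event depending only on $(\bx^\circ,\bt)$, and let $\xi_1$ be the component of $\bxi$ along $G\one$. Integrating out $a$ shows that $e^{-\xi_1^2/2}\int_A\cL\,d\Pi$ has mean $\Pb(A)$ over the noise. So $\int_A\cL\,d\Pi\le n\Pb(A)$ with probability tending to one.

Take for $A$ the failure event in Lemma~\ref{lem:sieve}, with $(C_1+3)Y$ in place of $Y$. Outside a set of posterior probability $e^{-2Y}$, the vector $\bt$ is then $CY$-regular and $\bx\in\cS(C\mu_n)$.

\emph{Step 4: The misfit under the posterior.} Fix a $CY$-regular $\bt$. Completing the square gives
\[
 \int e^{-\|G\bv\|_2^2/4+\langle G\bv,\bxi\rangle}\,\Pi(d\bx\mid\bt)
 \le\sqrt2\,\exp\max_{\bx}\Big(\langle G\bv,\bxi\rangle-\tfrac14\|G\bv\|_2^2-\tfrac12\cE_{\bt}(\bx)\Big),
\]
because $\int e^{-\|G\bz\|_2^2/4}\,\Pi(d\bz\mid\bt)\le\sqrt2$. By \eqref{eq:detour}, the two subtracted terms add up to at least $c\|\bv\|_{W\cup S}^2$. Lemma~\ref{lem:noise} bounds the maximum by $CY$.

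If $\|G\bv\|_2^2>C_2Y$, then \eqref{eq:ratio} gives
\[
 \cL(\bx)/\cL(\bu)\le e^{2Y-C_2Y/8}\,e^{-\|G\bv\|_2^2/4+\langle G\bv,\bxi\rangle}.
\]
Integrate over these $\bx$ and over regular $\bt$, and use \eqref{eq:Z}. For a large constant $C_2$, the resulting posterior probability is at most $e^{-2Y}$. Together with Step 3, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $1-p=(1-r_+)/(1+r_+)$, we have $\zeta=2s\max(0,1-1/(\sigma(1-p)))$.

\emph{Recovery.} By (A2) and \eqref{eq:Delta}, Proposition~\ref{prop:compare} applies with $\bu=\xb$ and $\mu_n=C(1+n^{-c_0q}\bar\mu_n)$. Take any sequence $\bx_n$ in the resulting sets, and put $\bv=\bx_n-\xb$. By (A2) and (A4),
\[
 \bv=\bz+\bh,\qquad\|\bz\|_\infty\le n^{-c_0},\qquad\cJ(\bh)\le C\mu_n,\qquad\|\bv\|_{-s}^2\le C\mu_n/\lambda_n .
\]
It suffices to prove that $\dist(\bv,\mathbf0)\to0$. After passing to subsequences, one of the following cases holds for all $n$.

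\emph{Case 1: $\bar\mu_n\le n^{c_0q}$ and $2s\le d$.} Here $\cJ(\bh)$ is bounded and $\zeta=\max(0,2s-2s_p)$. We have $\|\bv\|_{-s_p}^2\le Cn^\zeta\|\bv\|_{-s}^2\to0$. The inequality is immediate if $s\le s_p$. Otherwise it follows from \eqref{eq:inverse} by interpolation between $L^2$ and $H^{-s}$. Theorem~\ref{thm:interp}, with $\omega\to0$ slowly, gives $\|\bv\|_{L^1}\to0$.

\emph{Case 2: $\bar\mu_n\le n^{c_0q}$ and $2s>d$.} Again $\cJ(\bh)$ is bounded. Take $m=\lceil\varepsilon_nn^{1/\max(1,d(1-p))}\rceil$. Then $(n/m)^{2s}\le\varepsilon_n^{-2s}n^\zeta$, and Lemma~\ref{lem:blocks} applies if $\varepsilon_n\to0$ slowly enough.

\emph{Case 3: $\bar\mu_n>n^{c_0q}$.} Now $\mu_n\le Cn^{-c_0q}\bar\mu_n$. Take $m=\lceil(n/\bar\mu_n)^{1/d}\rceil=o(n)$. Then $n^{-1}(m-1)^d\cJ(\bh)\to0$. The definition of $\bar\mu_n$ and the bounds $0\le1/q-1\le2s/d$ give
\[
 \bar\mu_n/\lambda_n=n^{-2s}(n/\bar\mu_n)^{1/q-1}\le(m/n)^{2s}.
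\]
Hence $(n/m)^{2s}\|\bv\|_{-s}^2\to0$, and Lemma~\ref{lem:blocks} applies.

\emph{Collapse.} Since $\zeta\le2s(1-1/d)$, we have $1+2s-\zeta\ge1+2s/d\ge1/q$. Thus $\lambda_n\le n^\zeta$ implies $\bar\mu_n\le1$, and \eqref{eq:Delta} gives $\Delta_n=o(a_n)$. We claim that there are images $\bu$ with $\|\bu\|_\infty\le n^{2d}$ and
\begin{equation}\label{eq:cheap}
 \|G(\bu-\xb)\|_2^2+\cost(\bu)=o(a_n).
\end{equation}
If $\zeta=0$, take $\bu=\mathbf0$, since $\|G\xb\|_2^2\le C\lambda_na_n$.

If $\zeta>0$, then $d(1-p)>1$. Take the spike image of Lemma~\ref{lem:moments} with $m=\lceil k_nn^{1/(d(1-p))}\rceil$. Using $\max(2s,d)/d=2s/\sigma$, we find
\[
 \cost(\bu)\le Cb\,(n/m)^dm^{dp}\le Ca_nk_n^{-d(1-p)},\qquad
 \|G(\bu-\xb)\|_2^2\le Ca_n\lambda_nn^{-\zeta}k_n^{\max(2s,d)} .
\]
The last bound has an extra factor $\log n$ when $2s=d$. If $k_n\to\infty$ slowly enough, then $m\le n$ and \eqref{eq:cheap} holds.

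Proposition~\ref{prop:compare} therefore applies with $\mu_n$ equal to any fixed $\mu>0$. Let $\bx=\bz+\bh\in\cS(C\mu)$, and let $a$ be a median of $\bh$. The $L^1$ Poincar\'e inequality for the truncation of $\bh-a\one$ to $[-1,1]$ gives $\dist(\bx,a\one)\le n^{-c_0}+C\mu$. Choosing $\mu$ as a small multiple of $\delta$ proves the second assertion.
\end{proof}

\end{document}
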